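\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sat}{\mathrm{sat}}

\begin{document}

\title{The Power of Path Interpolation:\\ Monotone Interpolants and Reductions Among Collectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Model checkers need Craig interpolants that fit together along a path or a tree. Proof complexity needs interpolants that are monotone. We show that in propositional logic path interpolation and monotone interpolation reduce to each other in randomized polynomial time, with a single call. Here a monotone interpolant is an arbitrary circuit that computes a monotone function. For every proof system closed under resolution and under a linear substitution, such as cutting planes or resolution over parities, it follows that path interpolation is feasible if and only if monotone interpolation is. We then characterize the exact number of rounds of calls that a theory-independent reduction needs to obtain one tree-shaped form of interpolation from another. Tree interpolants with $n$ nodes take $\log_2\log_2 n+O(1)$ rounds of path interpolation, which is optimal in the worst case. Path interpolants for $n$ formulae take exactly $\lceil\log_3 n\rceil$ rounds of simultaneous abstraction.
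\end{abstract}

\section{Introduction}

Interpolation lets a model checker turn a refutation into an abstraction~\cite{McM03}. If $A\wedge B$ is unsatisfiable, a \emph{Craig interpolant} is a formula over the shared variables that follows from $A$ and contradicts $B$.

Applications usually need many interpolants at once. To rule out a spurious trace $\phi_1,\dots,\phi_n$, one needs interpolants $I_0=\top,I_1,\dots,I_n=\bot$ for its successive cuts such that $I_{i-1}\wedge\phi_i\Rightarrow I_i$~\cite{HJMM04}. This is \emph{path interpolation} (PI). Gurfinkel, Rollini and Sharygina~\cite{GRS13} call requirements of this kind \emph{collectives}. They compare PI with simultaneous abstraction (SA), its generalization (GSA), state-transition interpolation (STI) and tree interpolation (TI). They also determine which collectives hold for the labeled interpolation systems of resolution~\cite{DKPW10}. For a single labeled system PI always holds, and it is strictly weaker than all the others.

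Two questions lie behind that study. What must a proof system offer in order to support a collective? And what can be done with a solver that supports one collective when another is needed? We answer the first question for PI, over a broad class of proof systems. We answer the second for all tree-shaped collectives, when the solver is a black box.

{\em Contribution 1:} Proof complexity has its own strengthening of Craig interpolation, in which the interpolant must be a \emph{monotone} function of the shared variables~\cite{Kra97,Pud97}. It was introduced to prove lower bounds, and it concerns a single cut. We prove that it is equivalent to path interpolation (\S\ref{sec:mono}). From one monotone interpolant of an auxiliary pair of formulae we build interpolants for \emph{all} cuts of a CNF, and these have PI along every ordering of its clauses. Conversely, one path interpolant yields a monotone interpolant. For proof systems with two closure properties, feasible path interpolation therefore coincides with feasible monotone interpolation. Throughout, monotonicity is required of the function, and the circuit may use negations.

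{\em Contribution 2:} An interpolant returned by a solver can be placed in a later query, and each such round may increase sizes by a polynomial. The number of rounds thus controls the cost of converting one collective into another. We characterize this number exactly, for every target tree and every class of trees that the solver accepts (\S\ref{sec:red}). The lower bound applies to reductions that work in every first-order theory. It holds even if they have unlimited time and make arbitrarily many queries per round.

{\em Contribution 3:} Up to a bounded number of rounds, there are exactly four nontrivial tree-shaped collectives:
\[
\text{Craig interpolation}\;<\;\text{SA}\equiv\text{GSA}\;<\;\text{PI}\equiv\text{STI}\;<\;\text{TI}.
\]
A path solver gives SA, GSA and STI in two rounds. It gives TI in $\log_2\log_2 n+O(1)$ rounds, and this is optimal. An SA solver needs $\lceil\log_3 n\rceil$ rounds to give PI. So PI, the weakest collective as a property of a labeled system, is nearly the strongest as a service offered by a solver.

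\paragraph{Related Work.}
Collectives have mostly been established one calculus at a time, by induction on proofs~\cite{HJMM04,JM05,GRS13,CH16}. R\"ummer~\cite{Rum26} gives a recent survey. Monotone interpolation goes back to work including~\cite{Kra97,Pud97} and is surveyed in~\cite{Akb25}. We know of no earlier reduction between the two notions. Our auxiliary pair uses the standard encoding of constraint satisfaction as a monotone function~\cite{RM99,GP18}. We fix random samples as Adleman does~\cite{Adl78}, and our use of Hamming weight recalls slice functions~\cite{Ber82}.

R\"ummer, Hojjat and Kuncak~\cite{RHK13} classify interpolation problems by the shape of their Horn clauses. They obtain tree interpolants with one binary call after another, one for each node, as do Heizmann, Hoenicke and Podelski~\cite{HHP10}. Kafle, Gallagher and Ganty~\cite{KGG16} apply a linear Horn solver to nonlinear clauses, raising the dimension (Strahler number) of derivations by one at a time. Our reduction halves this number in each round. We know of no published lower bound on the rounds needed to get trees from paths. Our proof combines the link between interpolation and amalgamation~\cite{BGR14} with a free construction in the style of the small object argument~\cite{Qui67}. The resulting hierarchy resembles that of monadic second-order transductions~\cite{BC10}.

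\section{Interpolation Problems}
\label{sec:defs}

Formulae are propositional in \S\ref{sec:mono}, where interpolants are represented by Boolean circuits. In \S\ref{sec:red} they are quantifier-free formulae of a background theory, whose symbols may occur in any interpolant. We treat a CNF as a set of clause occurrences.

\paragraph{Collectives.}
Let $T$ be a finite tree. A \emph{$T$-problem} labels each node $v$ with a formula $\phi_v$ so that $\bigwedge_v\phi_v$ is inconsistent. We call $T$ its \emph{shape}. A \emph{solution} gives a formula $I_{vw}$ for each ordered pair of adjacent nodes such that:
\begin{enumerate}
\item $I_{wv}$ is the negation of $I_{vw}$;
\item each variable of $I_{vw}$ is \emph{shared} across the edge $vw$, that is, it occurs in labels on both sides;
\item for every node $v$, the formula $\phi_v\wedge\bigwedge_w I_{wv}$ is inconsistent.
\end{enumerate}
Choosing a root and reading the edges towards it gives TI as defined in~\cite{GRS13}. A single edge gives Craig interpolation, and a path gives PI. A star whose center is labeled $\top$ gives SA and GSA. A path labeled $\top$ with one leaf attached to each node gives STI. Explicitly, STI asks for path interpolants $I_i$ together with interpolants $J_i$ between $\phi_i$ and the other formulae, such that $I_{i-1}\wedge J_i\Rightarrow I_i$. A sequence $\phi_1,\dots,\phi_n$ is an \emph{unrolling} if the formulae containing any given variable are consecutive.

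A \emph{PI system} for an unsatisfiable CNF $\Phi$ gives a circuit $I_S$ for every $S\subseteq\Phi$, over the variables common to $S$ and $\Phi\setminus S$, such that
\[
I_\emptyset\equiv\top,\qquad I_\Phi\equiv\bot,\qquad I_S\wedge C\Rightarrow I_{S\cup\{C\}}\quad\text{for all } C\in\Phi\setminus S .
\]
Each $I_S$ is then a Craig interpolant. However $\Phi$ is divided into $\phi_1,\dots,\phi_n$, the circuits of the prefixes solve the path problem.

\paragraph{Monotone Interpolation.}
A \emph{monotone pair} consists of jointly unsatisfiable CNFs $A$ and $B$ whose common variables $z$ occur only positively in $A$ and only negatively in $B$. A \emph{monotone interpolant} is a circuit $f(z)$ that is an interpolant for $A$ and $B$ and satisfies $f(z)\le f(z')$ whenever $z\le z'$ coordinatewise. Its size $|f|$ counts input gates.

\paragraph{Proof Systems.}
For a refutation system $P$, let $s_P(F)$ be the least size of a refutation of the CNF $F$, counting $F$ itself. A form of interpolation is \emph{feasible} for $P$ if each of its instances has a solution by circuits of size polynomial in $s_P(F)$, where $F$ is the conjunction of the CNFs in the instance.

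We need one substitution. Let $F$ be a 3-CNF in $x_1,\dots,x_N$, let $M\ge2$ be a power of two, and put $[M]=\{0,\dots,M-1\}$. For a clause $C$, write $[M]^C$ for the tuples over $[M]$ indexed by the variables of $C$, and $\sat(C)$ for the $0/1$-tuples that satisfy $C$. Let $u,\rho\in[M]^N$ be vectors of unknowns written in binary. The CNF $F^M$ consists of the clauses
\[
\neg\,(u|_C=t\;\wedge\;\rho|_C=t')\qquad\text{for } C\in F \text{ and } t,t'\in[M]^C \text{ with } t-t'\notin\sat(C).
\]
It says that the integer vector $u-\rho$ is a satisfying assignment of $F$.

\begin{definition}
\label{def:closed}
A proof system $P$ is \emph{shift-closed} if there is a polynomial $p$ such that:
\begin{enumerate}
\item[(a)] $s_P(G)\le p(s_P(F)+\ell)$ whenever the clauses of $F$ have a resolution derivation from $G$ of size $\ell$, counting $G$;
\item[(b)] $s_P(F^M)\le p(s_P(F)+M)$ for every unsatisfiable 3-CNF $F$ and every $M$.
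\end{enumerate}
\end{definition}

\begin{proposition}
\label{prop:closed}
Cutting planes, resolution over parities, Frege systems and extended resolution are shift-closed.\footnote{Proofs omitted from the main text are given in the appendices.}
\end{proposition}

\section{Collectives and Monotone Interpolation}
\label{sec:mono}

We first give the two reductions, which do not depend on any proof system. We then follow a refutation through them.

\begin{theorem}
\label{thm:red}
\begin{enumerate}
\item From a monotone pair one can construct an unrolling in polynomial time. Any solution of its path problem yields, in polynomial time, a monotone interpolant for the pair.
\item From an unsatisfiable 3-CNF $\Phi$ with $c$ clauses one can construct a monotone pair in polynomial time. Any monotone interpolant $f$ for this pair, together with polynomially many random bits, determines a PI system for $\Phi$ with probability at least $1-2^{-c}$. Each circuit of the system has size $O(c^3|f|)$ and can be constructed in polynomial time.
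\end{enumerate}
\end{theorem}

The second part extends to arbitrary CNFs. Split each wide clause using fresh variables, and consider only sets $S$ that contain all or none of the pieces of each clause. The fresh variables are then never shared.

\paragraph{From Paths to Monotone Functions.}
The trace raises the shared variables step by step. On a given input we consult the interpolant whose index is the weight of that input.

\begin{proof}[of Theorem~\ref{thm:red}, part 1]
Let the pair be $A(z,y)$, $B(z,y')$, with $z=(z_1,\dots,z_k)$. Take copies $z^0,\dots,z^k$ of $z$, where $z^k=z$, and form the unrolling
\begin{equation}
\label{eq:chain}
A(z^0,y),\quad z^0\le z^1,\quad\dots,\quad z^{k-1}\le z^k,\quad B(z^k,y').
\end{equation}
Here $z^{i-1}\le z^i$ stands for the clauses $\neg z^{i-1}_j\vee z^i_j$. Since $z$ is positive in $A$, resolution derives $A(z^k,y)$ from~\eqref{eq:chain} in polynomially many steps. So~\eqref{eq:chain} is inconsistent.

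A solution consists of circuits $I_0(z^0),\dots,I_k(z^k)$. We have $A\Rightarrow I_0$, the circuit $I_k$ contradicts $B$, and $I_i(a)\le I_{i+1}(b)$ whenever $a\le b$. In particular $I_0(a)\le\dots\le I_k(a)$ for every $a$. Put
\[
f(a)=I_{|a|}(a),
\]
where $|a|$ is the number of ones in $a$. Then $I_0\le f\le I_k$, so $f$ is an interpolant. If $a\le b$ and $a\ne b$, then $|a|<|b|$, and $I_{|a|}(a)\le I_{|a|+1}(b)\le I_{|b|}(b)$. So $f$ is monotone. \qed
\end{proof}

\paragraph{From Monotone Functions to Paths.}
We describe a prefix of the trace by a table of permitted tuples for each clause. We want each step to enlarge the tables, so that a monotone function of them cannot decrease. The difficulty is that a step chooses values for new variables, while the earlier tables cannot depend on that choice. We give those variables the provisional value $0$ and translate all tables by a random integer vector. Replacing $0$ by the chosen value then hardly changes the distribution of the tables.

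Let $\Phi$ have $c$ clauses and variables $x_1,\dots,x_N$, so $N\le3c$. Let $M$ be the least power of two with $M\ge12c$. Introduce a variable $z_{C,t}$ for each $C\in\Phi$ and $t\in[M]^C$, and define
\begin{align*}
A_\Phi(z,u)&=\bigwedge_{C,\,t}\;\bigl(u|_C=t\;\to\;z_{C,t}\bigr),\\
B_\Phi(z,\rho)&=\bigwedge_{C}\;\bigwedge_{t-t'\notin\sat(C)}\bigl(\rho|_C=t'\;\to\;\neg z_{C,t}\bigr).
\end{align*}
These are CNFs of polynomial size. Resolving on the variables $z$ gives $\Phi^M$, which is unsatisfiable. Hence $(A_\Phi,B_\Phi)$ is a monotone pair. Fix a monotone interpolant $f$ for it.

For $S\subseteq\Phi$ and $\alpha\in\{0,1\}^N$, define the domains
\[
D_j(S,\alpha)=
\begin{cases}
\{0,1\} & \text{if $x_j$ occurs only in $S$,}\\
\{\alpha_j\} & \text{if $x_j$ occurs in both $S$ and $\Phi\setminus S$,}\\
\{0\} & \text{if $x_j$ does not occur in $S$.}
\end{cases}
\]
The \emph{table} $\tau_C(S,\alpha)$ of a clause $C$ is the product of the domains of its variables, intersected with $\sat(C)$ if $C\in S$. For $\rho\in\mathbb{Z}^N$, define an input $Z(S,\alpha,\rho)$ to $f$ by
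\[
Z(S,\alpha,\rho)_{C,t}=1\quad\Longleftrightarrow\quad t-\rho|_C\in\tau_C(S,\alpha).
\]
Finally, with $\rho$ uniform in $[M]^N$, let
\[
\mu(S,\alpha)=\Pr_\rho\,[\,f(Z(S,\alpha,\rho))=1\,].
\]

\begin{lemma}
\label{lem:ends}
For all $\alpha$ and all $\rho\in[M]^N$, we have $f(Z(\emptyset,\alpha,\rho))=1$ and $f(Z(\Phi,\alpha,\rho))=0$.
\end{lemma}
\begin{proof}
For $S=\emptyset$ every table consists of the zero tuple, so $A_\Phi$ holds with $u=\rho$. For $S=\Phi$ the table of $C$ is $\sat(C)$, so $B_\Phi$ holds with this $\rho$. \qed
\end{proof}

\begin{lemma}
\label{lem:step}
Suppose that $\alpha$ satisfies a clause $C\in\Phi\setminus S$, and let $S'=S\cup\{C\}$. Then $\mu(S',\alpha)\ge\mu(S,\alpha)-\frac1{4c}$.
\end{lemma}
\begin{proof}
Put $e_j=\alpha_j$ if $x_j$ occurs in $C$ but not in $S$, and $e_j=0$ otherwise. We claim that for every clause $C'\in\Phi$,
\begin{equation}
\label{eq:incl}
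\tau_{C'}(S,\alpha)+e|_{C'}\;\subseteq\;\tau_{C'}(S',\alpha).
\end{equation}

First, $D_j(S,\alpha)+e_j\subseteq D_j(S',\alpha)$ for all $j$. If $x_j$ occurs only in $S$, or does not occur in $S'$, the two sides are equal. In the remaining cases the left side is $\{\alpha_j\}$ and the right side is $\{\alpha_j\}$ or $\{0,1\}$.

Second, for $C'\in S'$ the translated tuples must satisfy $C'$. If $C'\in S$, this holds because $e|_{C'}=0$. If $C'=C$, then none of its variables occurs only in $S$. Its table is a single tuple, whose translate is $\alpha|_C\in\sat(C)$. This proves~\eqref{eq:incl}.

By~\eqref{eq:incl}, $Z(S,\alpha,\rho+e)\le Z(S',\alpha,\rho)$ for every $\rho$. Since $f$ is monotone,
\[
\mu(S',\alpha)\;\ge\;\Pr_\rho\,[\,f(Z(S,\alpha,\rho+e))=1\,].
\]
The $0/1$-vector $e$ has at most three ones. So the distributions of $\rho$ and $\rho+e$ have total variation distance at most $3/M\le\frac1{4c}$. \qed
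\end{proof}

\begin{proof}[of Theorem~\ref{thm:red}, part 2]
Draw $K=160c^3$ independent uniform vectors $\rho^1,\dots,\rho^K\in[M]^N$. Let $\hat\mu(S,\alpha)$ be the average of $f(Z(S,\alpha,\rho^i))$ over $i$. There are at most $2^{4c}$ pairs $(S,\alpha)$. By Hoeffding's inequality, the probability that $|\hat\mu-\mu|>\frac1{8c}$ for one of them is at most
\[
2^{4c}\cdot2\exp\bigl(-K/(32c^2)\bigr)=2\cdot16^c\exp(-5c)\le2^{-c}.
\]
Assume that this does not happen, and define
\[
I_S(\alpha)=1\quad\Longleftrightarrow\quad\hat\mu(S,\alpha)\ge1-\frac{|S|}{2c}.
\]
Lemma~\ref{lem:ends} gives $I_\emptyset\equiv\top$ and $I_\Phi\equiv\bot$. If $\alpha$ satisfies $C\notin S$, then Lemma~\ref{lem:step} gives
\[
\hat\mu(S\cup\{C\},\alpha)\ge\hat\mu(S,\alpha)-\tfrac1{4c}-\tfrac2{8c}=\hat\mu(S,\alpha)-\tfrac1{2c}.
\]
Hence $I_S\wedge C\Rightarrow I_{S\cup\{C\}}$.

For fixed $S$ and $\rho^i$, each coordinate of $Z(S,\alpha,\rho^i)$ depends on at most three variables, all common to $S$ and $\Phi\setminus S$. So $I_S$ is a threshold of $K$ copies of $f$, whose inputs are constant-size circuits over the shared variables. \qed
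\end{proof}

\paragraph{Collectives of Proof Systems.}
The reductions transform refutations only by the two operations of Definition~\ref{def:closed}. This gives our first main result.

\begin{theorem}
\label{thm:systems}
For a shift-closed proof system $P$, if one of the following is feasible, then all of them are: (1) monotone interpolation, (2) PI systems, (3) path interpolation, (4) STI for unrollings.
\end{theorem}
\begin{proof}
$(1\to2)$ Let $\Phi$ be an unsatisfiable CNF. Its clauses follow by resolution from their split form, so by~(a) we may assume that $\Phi$ is a 3-CNF. By~(b), $s_P(\Phi^M)$ is polynomial in $s_P(\Phi)$. By~(a), so is $s_P(A_\Phi\wedge B_\Phi)$. The pair therefore has a monotone interpolant of polynomial size, and part~2 of Theorem~\ref{thm:red} applies.

$(2\to3)$ Use the circuits of the prefixes.

$(3\to4)$ Given path interpolants $I_i$, put $J_i=\neg I_{i-1}\vee I_i$. Then $\phi_i\Rightarrow J_i$ and $I_{i-1}\wedge J_i\Rightarrow I_i$. The other formulae imply $I_{i-1}\wedge\neg I_i$, so they contradict $J_i$. In an unrolling, each variable of $J_i$ occurs both in $\phi_i$ and in another formula.

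$(4\to1)$ Resolution derives $A\wedge B$ from the unrolling~\eqref{eq:chain}. By~(a), the unrolling has a refutation of size polynomial in $s_P(A\wedge B)$. An STI solution contains a path solution, and part~1 of Theorem~\ref{thm:red} applies. \qed
\end{proof}

For these proof systems, a theorem about one cut replaces the usual induction over proofs and pairs of adjacent cuts. For example, Pudl\'ak~\cite{Pud97} turns a cutting planes refutation of a monotone pair into an interpolating program of polynomial size. The program uses additions, multiplications by nonnegative constants, rounded divisions by positive constants, and a final threshold. It computes a monotone function in polynomial time, so cutting planes has all four properties. Resolution itself is not covered by Proposition~\ref{prop:closed}, but there the properties are known directly~\cite{Kra97,GRS13}.

\section{Reductions Among Collectives}
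\label{sec:red}

We now treat the solver as a black box and allow a background theory. We characterize all reductions first, and then compute their cost for the standard collectives.

\paragraph{Reductions.}
A \emph{contraction} of a tree is obtained by contracting zero or more edges. A tree that is a minor of another tree is also a contraction of it. Let $\cC$ be a nonempty class of trees closed under contraction. The proof of Theorem~\ref{thm:rounds} shows that a solver for a shape also solves its contractions, so this assumption loses nothing. In particular, an SA or GSA solver handles all stars, because the label of the center can be moved to a new leaf.

An \emph{$r$-round reduction of $T$ to $\cC$} is a strategy that receives a $T$-problem. In each of $r$ rounds it submits finitely many problems with shapes in $\cC$ and receives arbitrary solutions to them. It then outputs a solution of the $T$-problem. It must be \emph{theory-independent} in the following sense:
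\begin{itemize}
\item It succeeds in every theory in which all problems with shapes in $\cC$ have solutions.
\item It writes only quantifier-free formulae built from equality, individual and Boolean variables, and theory symbols that occur in its input or in earlier answers.
\end{itemize}
There is no limit on its computing power or on the size of its formulae. It may take answers apart, rename variables and test satisfiability.

Define $\cC_0$ to contain only the one-node tree. Let $\cC_{r+1}$ consist of the contractions of those trees that can be partitioned into subtrees from $\cC$ so that the \emph{quotient}, in which each part becomes one node, lies in $\cC_r$.

\begin{theorem}
\label{thm:rounds}
There is a theory-independent $r$-round reduction of $T$ to $\cC$ if and only if $T\in\cC_r$.
\end{theorem}
\begin{proof}[of sufficiency]
The case $r=0$ is trivial. We treat the two operations in the definition of $\cC_{r+1}$.

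\emph{Contraction costs no round.} Let $T$ be a contraction of $T'$, so that each node $v$ of $T$ corresponds to a subtree $Q_v$ of $T'$. Put $\phi_v$ on one node of $Q_v$ and $\top$ on the others. Solve this $T'$-problem and keep the formulae on the edges of $T$. The shared variables of these edges are unchanged. For condition~3, fix a valuation and orient each edge of $T'$ in the direction whose formula is true. Suppose that all edges between $Q_v$ and the rest point into $Q_v$. Every oriented finite tree has a sink, so $Q_v$ contains a sink of $T'$. The label of a sink is false, so it is $\phi_v$.

\emph{Partition costs one round.} Label each node of the quotient with the conjunction of the labels of its part, and solve this problem in $r$ rounds. This fixes the formulae on the edges between parts. Conjoin to each $\phi_v$ the formulae $I_{wv}$ for which $w$ lies in another part. By condition~3 for the quotient, each part is now inconsistent. Solve all parts in one more round. Condition~3 then holds at every node. Each variable of an added $I_{wv}$ occurs in an original label beyond the edge $vw$. That label is on the same side as $v$ of every edge inside the part, so condition~2 holds too. \qed
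\end{proof}

Necessity is proved in Appendix~\ref{app:lower}. The solver there answers each query with fresh predicate symbols. Their interpretations are built by gluing finite structures along trees from $\cC$, with one layer of gluing for each round. A solution forces a copy of $T$ to appear in a glued structure, and undoing the layers shows that $T\in\cC_r$.

\paragraph{Trees from Paths.}
The \emph{Strahler number} $\sigma(T)$ of a rooted tree is the least $k$ with the following property: some downward path from the root, called a \emph{spine}, can be removed so that every remaining subtree has Strahler number less than $k$. The empty tree has number $0$, and a downward path has number $1$. We use three standard facts (see~\cite{ELS14}, where the count starts one lower). Contraction does not increase $\sigma$. The complete binary tree with $h$ levels has $\sigma=h$. This tree is a minor of every tree with $\sigma=h$, so a tree with $n$ nodes has $\sigma\le\log_2(n+1)$.

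\begin{theorem}
\label{thm:paths}
For a rooted tree $T$, the least number $r$ of rounds in a theory-independent reduction of $T$ to paths satisfies
\[
\lceil\log_2\sigma(T)\rceil\;\le\;r\;\le\;\lceil\log_2\sigma(T)\rceil+1 .
\]
Thus $\lceil\log_2\log_2(n+1)\rceil+1$ rounds suffice for all trees with $n$ nodes, and for complete binary trees this is optimal to within one round.
\end{theorem}
\begin{proof}
Let $\cP$ be the class of paths. We apply Theorem~\ref{thm:rounds}.

\emph{Upper bound.} We show by induction on $k$ that a tree with $\sigma\le2k$ is a contraction of a tree that has a partition into paths whose quotient has $\sigma\le k$. The case $k=0$ is empty.

Take a spine of the tree. Each subtree $H$ hanging from it has $\sigma\le2k-1$. So $H$ has its own spine $p_H$, whose removal leaves subtrees with $\sigma\le2k-2$. Stretch each node of the main spine into a path, so that every spine node carries at most one $H$. Make each spine node a part, together with $p_H$ if it carries $H$. These parts are paths, and they form a downward path in the quotient. By induction, the remaining subtrees contribute quotients with $\sigma\le k-1$. This proves the claim.

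After $j=\lceil\log_2\sigma(T)\rceil$ applications the quotient is a path, which lies in $\cP_1$. Hence $T\in\cP_{j+1}$.

\emph{Lower bound.} Let a rooted tree $T'$ be partitioned into paths with quotient $S$. We show $\sigma(T')\le2\sigma(S)$ by induction on $k=\sigma(S)$.

Let $Q_1,\dots,Q_m$ be the parts on a spine of $S$. Each subtree of $S$ hanging from this spine corresponds to a subtree of $T'$, which we call \emph{light}. By induction, light subtrees have $\sigma\le2k-2$. Remove from $T'$ the path from the root to the top node of $Q_m$. This path contains the top node of every $Q_i$. A remaining subtree is either light or has its root in some $Q_i$. In the second case it meets $Q_i$ in a downward path, and removing that path leaves only light subtrees. So every remaining subtree has $\sigma\le2k-1$, and $\sigma(T')\le2k$.

It follows that every tree in $\cP_r$ has $\sigma\le2^r$, for every choice of root. \qed
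\end{proof}

The shapes of SA, GSA and STI can be rooted so that $\sigma\le2$. Two rounds of path interpolation therefore suffice for them. In propositional logic, Theorem~\ref{thm:red} lets us replace each path query by one query for a monotone interpolant. Circuits that occur in labels are first put into CNF with fresh local variables.

\paragraph{The Hierarchy.}
Write $\cC\le\mathcal{D}$ if all trees of $\cC$ reduce to $\mathcal{D}$ in a bounded number of rounds. This relation is transitive, because reductions compose. Two classes are \emph{equivalent} if it holds in both directions.

\begin{corollary}
\label{cor:hier}
Every contraction-closed class of trees that contains an edge is equivalent to exactly one class in the strict chain
\[
\text{trees with at most one edge}\;<\;\text{stars}\;<\;\text{paths}\;<\;\text{all trees}.
\]
Reducing the path with $n$ nodes to stars takes exactly $\lceil\log_3n\rceil$ rounds.
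\end{corollary}

The bounds on rounds give bounds on size. We measure formulae by their length as strings.

\begin{corollary}
\label{cor:size}
\begin{enumerate}
\item In any theory in which path problems have solutions of polynomial size, tree problems of size $s$ with $n\ge3$ nodes have solutions of size $s^{(\log n)^{O(1)}}$.
\item There is a theory in which path problems can be solved in polynomial time, but for infinitely many $n$ some tree problem of size $O(n\log n)$ has only solutions of size at least $n^{\log_2n}$.
\item There is a theory in which star problems can be solved in polynomial time, but for all $n\ge2$ some path problem of size $O(n\log n)$ has only solutions of size at least $2^n$.
\end{enumerate}
\end{corollary}

The theories in parts 2 and 3 are built for the purpose. They have infinite signatures with padded symbol names, and play the role of oracles in complexity theory. They rule out a polynomial bound that holds in all theories, but give no lower bound for propositional logic.

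\section{Conclusions}

In propositional logic, path interpolation and monotone interpolation are equivalent under randomized polynomial-time reductions. In shift-closed proof systems they are feasible together or not at all. Among theory-independent reductions, contracting and partitioning trees is optimal for every pair of collectives. This leaves four levels, with only doubly logarithmically many rounds between paths and trees.

We do not know whether feasible monotone interpolation implies feasible tree interpolation in every shift-closed system. Theorem~\ref{thm:paths} does not settle this, because its later queries contain interpolants and need not have short refutations in the given system.

\appendix

\section{Optimality of the Reductions}
\label{app:lower}

We prove necessity in Theorem~\ref{thm:rounds}. We may assume that $T=(V,E)$ has at least two nodes.

\paragraph{The Theory.}
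Put $\Omega=V\cup E$. For $v\in V$, let $B_v\subseteq\Omega$ consist of $v$ and its incident edges, listed in a fixed order. Then $|B_v|\ge2$, and $|B_v\cap B_w|\le1$ for $v\ne w$. Take a variable $x_\omega$ for each $\omega\in\Omega$ and a predicate symbol $P_v$ for each $v$. The problem $\Pi_T$ labels $v$ with the atom $P_v(x_\omega:\omega\in B_v)$. The theory $\Theta_0$ has one axiom, which says that these labels are never all true. The symbols $P_v$ have \emph{level} $0$.

To form $\Theta_{j+1}$, consider every problem $\Pi=(\psi_s)$ over $\Theta_j$ that has its shape in $\cC$ and was not considered before. Choose a root. For each other node $s$, add a fresh predicate symbol $R_{\Pi,s}$ of level $j+1$. Its arguments are the individual and Boolean variables shared across the edge above $s$. For every node $s$, add the universal closure of
\begin{equation}
\label{eq:ax}
\psi_s\wedge\bigwedge_{t\text{ child of }s}R_{\Pi,t}\;\to\;R_{\Pi,s},
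\end{equation}
reading $R_{\Pi,s}$ as $\bot$ at the root. Let $\Theta=\bigcup_j\Theta_j$.

Every model of $\Theta_j$ expands to a model of $\Theta_{j+1}$: let $R_{\Pi,s}$ hold for the values that extend to a valuation satisfying all labels in the subtree of $s$. So a formula with symbols of level at most $j$ is inconsistent over $\Theta$ exactly when it is inconsistent over $\Theta_j$.

Every problem over $\Theta$ with shape in $\cC$ is thus solved by its atoms $R_{\Pi,s}$. Let the solver always return these atoms. On input $\Pi_T$, a reduction has seen only symbols of level at most $j$ after $j$ rounds. It therefore suffices to prove the following.

\begin{proposition}
\label{prop:lower}
If $\Pi_T$ has a solution over $\Theta_r$, then $T\in\cC_r$.
\end{proposition}

\paragraph{Atlases.}
An \emph{atlas} is a collection of disjoint nonempty finite sets, called \emph{pieces}, with an equivalence relation $\approx$ on tuples. Each tuple is taken from a single piece. We require three things:
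\begin{itemize}
\item Equivalent tuples have the same length and the same pattern of equal entries.
\item They stay equivalent when coordinates are selected, permuted or repeated in the same way.
\item The empty tuples of all pieces are equivalent.
\end{itemize}
The class of a tuple is its \emph{type}. Two valuations of a set of variables are equivalent if their tuples of individual values are equivalent and their Boolean values agree. An \emph{interpretation} of $\Theta_j$ on an atlas makes each piece a model of $\Theta_j$, so that equivalent valuations satisfy the same quantifier-free formulae.

A \emph{diagram} over an atlas, of shape $S$, consists of a nonempty finite set $W$, subsets $W_s$ indexed by the nodes of the tree $S$, and an injection $\pi_s$ of each $W_s$ into some piece. The sets $W_s$ are called \emph{bags}. We require two things:
\begin{itemize}
\item The nodes whose bags contain a given element of $W$ form a nonempty subtree.
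\item If a tuple $\bar w$ lies in $W_s\cap W_t$, then $\pi_s(\bar w)\approx\pi_t(\bar w)$.
\end{itemize}
By the first condition, it is enough to check the second for adjacent $s$ and $t$. A tuple of $W$ is \emph{local} if it lies in some bag $W_s$. Its type is then defined as the type of its image under $\pi_s$.

The atlas $\cA_0$ has one disjoint copy of each $B_v$ as its pieces. Two tuples are equivalent if they are copies of the same tuple over $\Omega$. We call the type of the tuple $B_v$ in its own copy the \emph{original type} of $B_v$.

The atlas $\cA_{k+1}$ extends $\cA_k$. It has a new piece $W$ for each diagram over $\cA_k$ with shape in $\cC$, taken up to renaming of elements and nodes. Each local tuple of $W$ joins the class given by its type. Every other tuple of $W$ is equivalent only to itself. This is again an atlas, and $\approx$ is unchanged on the tuples of $\cA_k$. We regard a piece of $\cA_k$ as a one-node diagram, so every piece of $\cA_{k+1}$ is a diagram over $\cA_k$.

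\begin{lemma}
\label{lem:expand}
Given an interpretation of $\Theta_j$ on $\cA_{k+1}$, its restriction to $\cA_k$ expands to an interpretation of $\Theta_{j+1}$.
\end{lemma}
\begin{proof}
Fix a problem $\Pi=(\psi_s)$ of shape $S$ that is considered in forming $\Theta_{j+1}$. Let $Y_s$ contain a variable $y$ if $s$ belongs to the smallest subtree of $S$ that includes all nodes whose labels contain $y$. For adjacent $s$ and $t$, the set $Y_s\cap Y_t$ consists of the variables shared across $st$.

Define the predicates on $\cA_k$ from the leaves upwards. Let $R_{\Pi,s}$ hold for a valuation $\beta$ of its arguments if there is a valuation $\gamma$ of $Y_s$, in some piece of $\cA_k$, that satisfies the left side of~\eqref{eq:ax} and whose restriction to those arguments is equivalent to $\beta$. These predicates respect $\approx$, and~\eqref{eq:ax} holds at all nodes other than the root.

Suppose that~\eqref{eq:ax} fails at the root. Unfolding the definition gives, for every node $s$, a valuation $\gamma_s$ of $Y_s$ in a piece of $\cA_k$ that satisfies $\psi_s$. For adjacent $s$ and $t$, the valuations $\gamma_s$ and $\gamma_t$ are equivalent on $Y_s\cap Y_t$.

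Take a fresh copy $W_s$ of the piece used by $\gamma_s$. Along each edge $st$, identify $\gamma_s(y)$ with $\gamma_t(y)$ for all individual variables $y\in Y_s\cap Y_t$. Equivalent tuples have the same equality pattern, so this identification is a partial bijection between $W_s$ and $W_t$. Since $S$ is a tree, no two elements of one copy become identified. The result is a diagram of shape $S$, and hence a piece of $\cA_{k+1}$.

The $\gamma_s$ combine into one valuation in this piece. Its restriction to $Y_s$ is equivalent to $\gamma_s$, so it satisfies every $\psi_s$. But the piece is a model of $\Theta_j$, over which $\Pi$ is inconsistent. This is a contradiction. \qed
\end{proof}

\paragraph{Drawings.}
A \emph{drawing} over $\cA_k$ is a diagram on the set $\Omega$ in which every tuple $B_v$ is local and has its original type. We write $U_s$ for its bags. In a drawing, every image of an element $\omega$ has the type of $\omega$ in $\cA_0$. These types are distinct for distinct elements, so the injectivity of the maps follows from the other conditions.

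\begin{lemma}
\label{lem:descent}
If there is a drawing over $\cA_{k+1}$ with shape in $\cC_i$, then there is a drawing over $\cA_k$ with shape in $\cC_{i+1}$.
\end{lemma}
\begin{proof}
Each map $\pi_s$ of the drawing goes into a piece of $\cA_{k+1}$, that is, into a diagram $\Delta_s$ over $\cA_k$. Call an edge $st$ \emph{rigid} if $\pi_s(U_s\cap U_t)$ lies in no bag of $\Delta_s$. A tuple listing this set is equivalent only to itself. So for a rigid edge $\Delta_s=\Delta_t$, and $\pi_s$ and $\pi_t$ agree on $U_s\cap U_t$. We may therefore contract the edge and use the bag $U_s\cup U_t$ with the map $\pi_s\cup\pi_t$. The intersections along the other edges do not change. After contracting all rigid edges we have a drawing with no rigid edge, and its shape $S$ is still in $\cC_i$.

Now replace each node $s$ by a copy of the shape of $\Delta_s$. If the node $d$ of $\Delta_s$ has bag $W_d$ and map $\pi_d$, give the new node $(s,d)$ the bag $\pi_s^{-1}(W_d)$ and the map $\pi_d\circ\pi_s$. An edge $st$ of $S$ is not rigid, so there are nodes $(s,d)$ and $(t,d')$ whose bags contain $U_s\cap U_t$. Join one such pair by an edge. The new tree is partitioned into trees from $\cC$ with quotient $S$, so it lies in $\cC_{i+1}$.

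We check that this is a drawing over $\cA_k$. Fix $\omega\in\Omega$. For each $s$ with $\omega\in U_s$, the nodes $(s,d)$ whose bags contain $\omega$ form a nonempty subtree, and the joining edges connect these subtrees. The maps are compatible along inner edges because $\Delta_s$ is a diagram. Along a joining edge the bags intersect in $U_s\cap U_t$. Its images under $\pi_s$ and $\pi_t$ are equivalent and local, so they have the same type in $\cA_k$. Finally, let $B_v\subseteq U_s$. Then $\pi_s(B_v)$ is equivalent to a tuple of $\cA_0$, so it is local in $\Delta_s$. Hence $B_v$ lies in one of the new bags and keeps its original type. \qed
\end{proof}

\begin{lemma}
\label{lem:base}
If there is a drawing over $\cA_0$ of shape $S$, then $T$ is a contraction of $S$.
\end{lemma}
\begin{proof}
Every bag is contained in some $B_v$, and every $B_v$ is contained in the bag of some node $s_v$. Let $S_v$ be the set of nodes whose bags contain at least two elements of $B_v$. It contains $s_v$. It is connected, because two such elements lie in all bags on the way to $s_v$. The sets $S_v$ are disjoint, because $|B_v\cap B_w|\le1$ for $v\ne w$.

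Let $e=vw$ be an edge of $T$. All bags on the path from $s_v$ to $s_w$ contain $e$, so each is contained in $B_v$ or in $B_w$. The path thus consists of a segment in $S_v$, then zero or more nodes with bag $\{e\}$, and then a segment in $S_w$. Add the middle nodes to $S_v$. After doing so for every edge, the sets $S_v$ are still disjoint and connected, and $S_v$ is adjacent to $S_w$ whenever $vw\in E$. So $T$ is a minor, and hence a contraction, of $S$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:lower}]
Suppose that $T\notin\cC_r$. On $\cA_r$, let $P_v$ hold exactly for the tuples that have the original type of $B_v$. A violation of the axiom of $\Theta_0$ in some piece would be a one-node drawing over $\cA_r$. Applying Lemma~\ref{lem:descent} $r$ times and then Lemma~\ref{lem:base} would give $T\in\cC_r$. So we have an interpretation of $\Theta_0$ on $\cA_r$.

Applying Lemma~\ref{lem:expand} $r$ times gives an interpretation of $\Theta_r$ on $\cA_0$. In the piece $B_v$, the valuation $x_\omega\mapsto\omega$ satisfies the label of $v$.

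Now suppose that $(I_{vw})$ solves $\Pi_T$ over $\Theta_r$. For $e=vw$, the only variable that $I_{vw}$ may contain is $x_e$. The two copies of $e$ are equivalent, so $I_{vw}$ has the same truth value in the pieces $B_v$ and $B_w$. Orient each edge of $T$ in the direction whose formula is true, and let $v$ be a sink. The piece $B_v$ is a model of $\Theta_r$ in which the label of $v$ and all the formulae $I_{wv}$ hold. This contradicts condition~3. \qed
\end{proof}

\section{Remaining Proofs}

\begin{proof}[of Proposition~\ref{prop:closed}]
All four systems simulate resolution and can use derived clauses in place of axioms, which gives~(a). For~(b), let $M=2^m$. The clauses of $F^M$ that come from one clause $C$ form a \emph{block} on at most $6m$ Boolean variables. The block entails that $(u-\rho)|_C\in\sat(C)$.

In resolution over parities~\cite{IS20} and in Frege systems, replace $x_j$ by the exclusive or of the lowest bits of $u_j$ and $\rho_j$. In extended resolution, define $x_j$ in this way by extension. Inferences remain valid. This parity equals $u_j-\rho_j$ whenever the difference is $0$ or $1$. So each substituted axiom is entailed by its block, and it can be derived by exhaustive case analysis in size $2^{O(m)}$.

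In cutting planes, replace $x_j$ by the integer linear form $u_j-\rho_j$ in the bits. Again inferences remain valid. Each substituted axiom, including the bounds on $x_j$, is an inequality $L\ge b$ entailed by a block. Its coefficients and $b$ are bounded in absolute value by some integer $H=O(M)$. We derive it by the standard method. Start from the trivial lower bound on $L$ and raise it one unit at a time, $O(mM)$ times in all.

Suppose that $L\ge d$ is derived and $d<b$. For an assignment $\alpha$ to some of the bits of the block, let $\delta_\alpha$ be the linear form that counts disagreements with $\alpha$. We derive
\begin{equation}
\label{eq:cp}
L-d+\delta_\alpha\ge1
\end{equation}
first for total assignments. If $\alpha$ falsifies a clause of the block, that clause gives $\delta_\alpha\ge1$, and~\eqref{eq:cp} follows. Otherwise $L(\alpha)\ge d+1$, and the bounds on the bits give $L-d+H\delta_\alpha\ge1$. Add $(H-1)(L-d)\ge0$ and divide by $H$ with rounding to get~\eqref{eq:cp}.

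Next, suppose that~\eqref{eq:cp} is derived for both extensions of $\alpha$ to one more bit. Their sum is $2(L-d+\delta_\alpha)\ge1$, and division gives~\eqref{eq:cp} for $\alpha$. For the empty assignment this is $L\ge d+1$. The total size is $2^{O(m)}$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:hier}]
We use Theorem~\ref{thm:rounds} throughout. If $\cC$ consists of the trees with at most one edge, then the trees in $\cC_r$ have at most $2^r$ nodes.

Let $\cC$ be the class of stars. A path meets each star of a partition in at most three nodes, and contraction does not lengthen the longest path. So a tree in $\cC_r$ has no path with more than $3^r$ nodes. Conversely, grouping consecutive nodes in threes shows that the path with $3^r$ nodes lies in $\cC_r$. This proves the bound $\lceil\log_3n\rceil$. Together with Theorem~\ref{thm:paths}, these facts give the strict chain.

Now let $\cC$ be any contraction-closed class that contains an edge. There are four cases.
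\begin{enumerate}
\item \emph{Bounded size.} Its trees reduce to single edges by contracting one edge per round.
\item \emph{Unbounded size and bounded diameter.} The degrees are unbounded, so $\cC$ contains all stars. Its trees reduce to stars by merging, in each round, the deepest leaves with their parents.
\item \emph{Unbounded diameter and bounded Strahler number over all choices of root.} Then $\cC$ contains all paths, and it reduces to paths by Theorem~\ref{thm:paths}.
\item \emph{Unbounded Strahler number.} Then $\cC$ contains all complete binary trees. Every tree is a minor of one of these, so $\cC$ contains all trees. \qed
\end{enumerate}
\end{proof}

\begin{proof}[of Corollary~\ref{cor:size}]
(1) In the upper bound of Theorem~\ref{thm:paths}, stretch a spine node that carries $d$ subtrees into $\max(d,1)$ nodes. Then each quotient has at most $n$ nodes and each stretched tree at most $2n$. In any round, each input label is used once and each earlier interpolant at most twice.

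Let $s_j$ be the total size of the input and of the answers in the first $j$ rounds. The queries of the next round have total size $O(s_j)$, so $s_{j+1}\le s_j^{\,a}$ for a constant $a$. After $\log_2\log_2n+O(1)$ rounds the size is $s^{(\log n)^{O(1)}}$.

(2) and (3) Carry out the construction of Appendix~\ref{app:lower} for a sequence of trees at once, with disjoint symbols of level $0$ and one axiom of $\Theta_0$ for each tree. Proposition~\ref{prop:lower} still holds for each tree: interpret the level-$0$ predicates of the other trees as false. With binary indices, $\Pi_T$ has size $O(n\log n)$ when $T$ has $n$ nodes.

Let the name of $R_{\Pi,s}$ be an encoding of $(\Pi,s)$, padded to a length that is at least $|\Pi|^4$ and is $O(|\Pi|^4)$. Every problem with shape in $\cC$ can be solved in polynomial time by writing down its atoms.

Every problem has length at least $2$. For $j\ge1$, a problem first considered in forming $\Theta_{j+1}$ contains a symbol of level $j$. By induction, a symbol of level $r\ge1$ has a name of length at least $2^{4^r}$. Let $r$ be the highest level that occurs in a solution of $\Pi_T$, or $0$ if no symbol occurs. By Proposition~\ref{prop:lower}, $T\in\cC_r$.

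For (2), let $\cC$ be the class of paths, and use the complete binary trees with $h\ge2$ levels and $n=2^h-1$ nodes. Then $2^r\ge h$, so the solution has size at least $2^{h^2}\ge n^{\log_2n}$.

For (3), let $\cC$ be the class of stars, and use the paths with $n\ge2$ nodes. Then $3^r\ge n$, so the solution has size at least $2^n$. \qed
\end{proof}

\end{document}
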